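\documentclass[11pt,oneside,a4paper]{article}
\usepackage[top=1in,bottom=1in,left=0.85in,right=0.85in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\US}{U_{\mathrm{S}}}
\newcommand{\UA}{U_{\mathrm{A}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Learning While Scheduling: A Short Proof of the\\ Queue Length Bound for MaxWeight with Discounted UCB}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many multi-server systems, the scheduler must learn the service rates from the jobs that it schedules. Yang, Srikant and Ying proved that MaxWeight with discounted upper confidence bounds (UCB) keeps the average queue length at $O(1/\delta)$, where $\delta$ is the traffic slackness, even when service is nonpreemptive and the rates change over time. This paper gives a short, self-contained proof of their theorem. We take the Lyapunov drift of the waiting jobs once over the whole horizon, and we evaluate queue-weighted sums job by job, as in Little's law. The proof needs two auxiliary lemmas, and the only result it quotes is Hoeffding's lemma. It also removes three hypotheses and all transient terms from the theorem, and lowers the leading constant from $35322$ to $76$.
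\end{abstract}

\section{Introduction}
\label{sec:intro}

Consider a system in which several servers process jobs of several types, at speeds that depend on the pair of type and server. Let $Q_i(t)$ be the number of type-$i$ jobs and let $\mu_{i,j}$ be the rate at which server $j$ processes them. Under the MaxWeight rule~\cite{TE92}, a free server $j$ takes a job from a queue that maximizes $Q_i(t)\mu_{i,j}$. When the rates are unknown, it is natural to replace them by optimistic estimates. The analysis then becomes harder, because each estimation error enters the Lyapunov drift multiplied by a queue length, and the two factors depend on each other.

Yang, Srikant and Ying~\cite{YSY} analyzed this rule with discounted UCB estimates~\cite{KS06,GM08}. Their main result~\cite[Theorem~1]{YSY} bounds the average queue length by $O(1/\delta)$, which is the best possible order even when the rates are known. Our purpose is to simplify its proof. The closest earlier work falls into two groups.

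\paragraph{Stationary Service Rates:}
Stahlbuhk, Shrader and Modiano~\cite{SSM19} separate learning from queueing by working in frames. Freund, Lykouris and Weng~\cite{FLW22} analyze optimistic estimates by charging each error to an interval of time slots. In later work~\cite{FLW23}, they obtain an $\tilde O(1/\delta)$ bound at all horizons for MaxWeight with UCB, using a satisficing regret that ignores small errors. These results concern Bernoulli service and undiscounted estimates. A recent line of work treats service rates that depend on a job's context; see, e.g.,~\cite{BL26}.

\paragraph{Nonstationary Service Rates:}
The proceedings version~\cite{YSY23} of~\cite{YSY} has a bound of order $1/\delta^3$ for an earlier form of the algorithm. Nguyen and Modiano~\cite{NM23} use frames with sliding-window UCB, and Huang, Golubchik and Huang~\cite{HGH23} use adversarial bandit algorithms. We know of no earlier proof of \cite[Theorem~1]{YSY} other than the original one.

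\medskip
This paper makes the following contributions.
\begin{itemize}[leftmargin=*]
\item \textbf{Theoretical Results:} We prove both the finite-time and the asymptotic bound of \cite[Theorem~1]{YSY}, for the same algorithm and the same bonus. Our Theorem~\ref{theo:main} assumes less and gives a smaller bound.

\item \textbf{Methodology:} Three observations shorten the argument. First, a job leaves the waiting queue at the moment it is scheduled, so a Lyapunov function of the waiting jobs involves no completion times. Second, a sum weighted by the queue length is a sum over the sojourn intervals of the jobs, so it suffices to bound unweighted sums over intervals. This is the double counting behind Little's law and its extension $H=\lambda G$~\cite{Lit61,HS80}. Third, once the discounted sample size is rounded up to an integer, the union bound of the classical UCB analysis~\cite{ACF02} gives enough concentration.
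\end{itemize}

\subsection{Comparison with the Original Proof}

The proof in~\cite{YSY} cuts time into blocks that are aligned with the windows of the capacity region. It bounds the drift over each block given the state one block earlier, converts completions into starts, and controls the boundary terms of every block. It uses seven lemmas and the maximal inequality for self-normalized means of~\cite[Theorem~22]{GM08}. The present proof has no drift blocks, no such conversion and no maximal inequality, and it invokes no lemma of~\cite{YSY}.

We do keep several ideas from~\cite{YSY}. These are to condition on a time so early that older samples hardly matter, to exchange a mean service time for the realized one, and to count samples on short intervals where the discount is at least $1/2$. Treating small bonuses separately appears in~\cite{YSY,FLW23}. Our split into long and short sojourns is a job-by-job form of the charging argument of~\cite{FLW22}, which~\cite{YSY} also uses.

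\section{Model}
\label{sec:model}

We use the model of~\cite{YSY}. There are $I$ job types and $J$ servers, and time slots are indexed by $t=0,1,\ldots$. In slot $t$, $A_i(t)\le\UA$ jobs of type $i$ arrive, where $\UA\ge1$ and $E[A_i(t)]=\lambda_i(t)$. A type-$i$ job that starts at server $j$ in slot $t$ occupies that server without interruption for $S_{i,j}(t)$ slots, where $1\le S_{i,j}(t)\le\US$. We write
\[
m_{i,j}(t)\coloneqq E[S_{i,j}(t)],\qquad \mu_{i,j}(t)\coloneqq 1/m_{i,j}(t)\le 1 .
\]
All the variables $A_i(t)$ and $S_{i,j}(t)$ are independent.

At the beginning of slot $t$, the system holds $Q_i(t)$ jobs of type $i$, of which $\tilde Q_i(t)$ are waiting. Put $|\boldsymbol Q(t)|\coloneqq\sum_iQ_i(t)$. Each available server picks a queue. If a waiting or newly arrived job is left for it in that queue, the server starts that job. Otherwise it idles for one slot. Let $a_{i,j}(t)$ be the indicator that server $j$ starts a type-$i$ job in slot $t$. Then
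\begin{align}\label{equ:dynamics}
\tilde Q_i(t+1)=\tilde Q_i(t)+A_i(t)-\sum_j a_{i,j}(t),
\end{align}
and
\begin{align}\label{equ:basic}
\tilde Q_i(t)\le Q_i(t)\le\tilde Q_i(t)+J,\qquad Q_i(t)\le Q_i(s)+\UA(t-s)\quad\text{for } s\le t .
\end{align}
If a server picks queue $i$ and idles, then all type-$i$ jobs are in service, so $Q_i(t)\le J$.

\section{Algorithm}
\label{sec:alg}

Fix a discount factor $\gamma\in(0,1)$, and define
\begin{align}\label{equ:estimates}
n(t)\coloneqq\sum_{\tau=0}^{t-1}\gamma^{\tau},\quad
\hat N_{i,j}(t)\coloneqq\sum_{\tau=0}^{t-1}\gamma^{t-1-\tau}a_{i,j}(\tau),\quad
\hat\phi_{i,j}(t)\coloneqq\sum_{\tau=0}^{t-1}\gamma^{t-1-\tau}a_{i,j}(\tau)S_{i,j}(\tau).
\end{align}
The bonus and the optimistic estimate of the mean service time are
\[
b_{i,j}(t)\coloneqq 2\US\sqrt{\frac{\log n(t)}{\hat N_{i,j}(t)}},\qquad
\underline m_{i,j}(t)\coloneqq\max\biggl\{\frac{\hat\phi_{i,j}(t)}{\hat N_{i,j}(t)}-b_{i,j}(t),\,1\biggr\},
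\]
with $b_{i,j}(t)=\infty$ and $\underline m_{i,j}(t)=1$ if $\hat N_{i,j}(t)=0$. Under \emph{MaxWeight with discounted UCB}, a server $j$ that is available in slot $t$ picks a queue $i$ that maximizes $Q_i(t)/\underline m_{i,j}(t)$. Ties may be resolved by any rule that does not look into the future.

This is Algorithm~1 of~\cite{YSY} with $c_1=2$, written in closed form. The recursion there gives a job of length $S$ the weight $\gamma^{S-1}$ upon completion and multiplies it by $\gamma$ in each later slot. A completed job that started in slot $\tau$ therefore has weight $\gamma^{t-1-\tau}$ in slot $t$. An available server has completed all of its earlier jobs, so the recursion agrees with~\eqref{equ:estimates} whenever that server makes a decision.

\section{Main Result}
\label{sec:result}

Let $g(\gamma)\coloneqq\frac{4}{1-\gamma}\log\frac1{1-\gamma}$. The variation of the service times is limited by the first of the two conditions in \cite[Assumption~1]{YSY}.

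\begin{assumption}\label{assump:mu}
For all $i,j$ and all slots $s,t$ with $1\le|t-s|\le 2g(\gamma)$,
\[
|m_{i,j}(t)-m_{i,j}(s)|\le\frac{\gamma^{1-|t-s|}}{g(\gamma)} .
\]
\end{assumption}

\begin{remark}\label{remark:one-step}
Since $m_{i,j}\ge1$, the case $|t-s|=1$ gives $|\mu_{i,j}(t+1)-\mu_{i,j}(t)|\le1/g(\gamma)$. This is why we do not need the second condition in~\cite{YSY}, which limits the change of $\mu_{i,j}$ over $\US$ slots to $g(\gamma)^{-p}$ for some $p>0$.
\end{remark}

For $W\ge1$, the capacity region $\mathcal C(W)$ consists of the rate sequences $(\boldsymbol R(t))_{t\ge0}$ with the following property. There are numbers $\alpha_{i,j}(t)\ge0$ with $\sum_i\alpha_{i,j}(t)\le1$ such that, for every $i$ and $t$, some integer $w\in[1,W]$ satisfies
\begin{align}\label{equ:capacity}
\sum_{\tau=t}^{t+w-1}R_i(\tau)\le\sum_{\tau=t}^{t+w-1}\sum_j\alpha_{i,j}(\tau)\mu_{i,j}(\tau).
\end{align}
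We call $[t,t+w-1]$ a \emph{window} of type $i$. Its length may depend on both $i$ and $t$.

\begin{theorem}\label{theo:main}
Run MaxWeight with discounted UCB from an empty system, with $1-\frac1{1+e^{1.5}}\le\gamma<1$. Suppose that Assumption~\ref{assump:mu} holds and that $\boldsymbol\lambda+\delta\boldsymbol 1\in\mathcal C(W)$, where
\begin{align}\label{equ:delta}
\delta\ge451\,IJ\US^2(1-\gamma)^{1/3}\log\frac1{1-\gamma}.
\end{align}
Then, for every integer $T\ge\frac1{1-\gamma}$,
\begin{align}\label{equ:main}
\frac1T\sum_{t=1}^TE\biggl[\sum_iQ_i(t)\biggr]
\le\frac{2\bigl(I\UA^2+2J^2+IJ\UA(W+34\US)\bigr)}{\delta}
\le\frac{76\,IJ^2\US\UA^2W}{\delta}.
\end{align}
\end{theorem}

The complete proof is in Appendices~\ref{app:theorem} and~\ref{app:lemmas}.

\paragraph{Relation to the Original Theorem:}
Theorem~1 of~\cite{YSY} assumes~\eqref{equ:delta} with the exponent $\min\{p,1/3\}$, which implies~\eqref{equ:delta}. It also assumes the second condition mentioned in Remark~\ref{remark:one-step}, $W\le g(\gamma)/2$ and $g(\gamma)\ge8\US$. For $T\ge g(\gamma)$, it bounds the left side of~\eqref{equ:main} by $35322\,IJ^2\US^2\UA^2W/\delta$ plus positive terms that vanish as $T\to\infty$. Since $g(\gamma)\ge\frac1{1-\gamma}$, both this bound and its limit follow from Theorem~\ref{theo:main}.

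\section{Proof Roadmap}
\label{sec:roadmap}

From now on, the hypotheses of Theorem~\ref{theo:main} are in force and $T$ is fixed. The symbol $\sum_t$ means $\sum_{t=1}^T$, and
\[
\eps\coloneqq1-\gamma,\qquad \ell\coloneqq\log\frac1\eps,\qquad \theta\coloneqq\frac{\delta}{6J},\qquad k\coloneqq\Bigl\lfloor\frac{g(\gamma)}2\Bigr\rfloor=\Bigl\lfloor\frac{2\ell}{\eps}\Bigr\rfloor .
\]
Let $\cF_t$ be generated by the arrivals and decisions in slots $0,\ldots,t$ and by the service times $S_{i,j}(\tau)$ with $\tau<t$. The queue lengths, decisions and estimates of slot $t$ are $\cF_t$-measurable, while $S_{i,j}(t)$ is independent of $\cF_t$.

\subsection{Decomposing the Lyapunov Drift}

Let $v_j(t)\coloneqq\max_iQ_i(t)\mu_{i,j}(t)$ be the weight that server $j$ would attain with known rates. We want to bound $X\coloneqq\sum_tE|\boldsymbol Q(t)|$. To do so, we compare an arrival term, a service term and the total weight:
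\[
\cA\coloneqq\sum_t\sum_iE[\lambda_i(t)Q_i(t)],\qquad
\cS\coloneqq\sum_t\sum_{i,j}E[a_{i,j}(t)\tilde Q_i(t)],\qquad
\cV\coloneqq\sum_t\sum_jE[v_j(t)].
\]
These are finite because $Q_i(t)\le\UA t$. The Lyapunov drift, the capacity condition and the scheduling rule give, in this order,
\begin{align}
\cS&\le\cA+(I\UA^2+J^2)T,\label{equ:drift}\\
\cA&\le\cV-\delta X+IJ\UA WT,\label{equ:arrival}\\
\cV&\le\cS+\tfrac{\delta}{2}X+(J^2+34IJ\US\UA)T.\label{equ:service}
\end{align}
Adding the three lines cancels $\cA$, $\cS$ and $\cV$ and yields~\eqref{equ:main}.

\subsection{Summing over Jobs}

The \emph{sojourn} of a type-$i$ job is the set of slots $t\in[1,T]$ in which it is counted in $Q_i(t)$. A nonempty sojourn is an interval that begins one slot after the job arrives. Let $\cK_i$ list the nonempty sojourns of type $i$, one for each job. At most $\UA$ of them begin in any slot, so there are at most $\UA T$ in all. For a real sequence $x$, write $x(K)\coloneqq\sum_{t\in K}x(t)$. On every sample path,
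\begin{align}\label{equ:little}
\sum_tQ_i(t)x(t)=\sum_{K\in\cK_i}x(K).
\end{align}
We use this identity both for~\eqref{equ:arrival} and for Lemma~\ref{lemma:bonus} below.

\subsection{Bounding the Service Term}

Learning enters only in~\eqref{equ:service}, where it has two costs. The first is that a confidence interval may miss the true mean. For $t\ge1$, this is the event
\[
\cB_{i,j}(t)\coloneqq\Bigl\{\bigl|\hat\phi_{i,j}(t)-m_{i,j}(t)\hat N_{i,j}(t)\bigr|>2\US\sqrt{\hat N_{i,j}(t)\log n(t)}\Bigr\}.
\]

\begin{lemma}\label{lemma:concentration}
Let $t\ge1$ and $s=\max\{t-k,0\}$. Then $\Pr(\cB_{i,j}(t)\mid\cF_s)\le8/n(t)^2$ for all $i,j$.
\end{lemma}

The second cost is the width of the confidence interval of a job that is started, which we record as
\[
\beta_{i,j}(t)\coloneqq a_{i,j}(t)\min\{2b_{i,j}(t),\US\}.
\]

\begin{lemma}\label{lemma:bonus}
For all $i,j$ and on every sample path, $\sum_tQ_i(t)\beta_{i,j}(t)\le2\theta\sum_tQ_i(t)+\UA T$.
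\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}.

\section{Conclusions}

The $O(1/\delta)$ bound for MaxWeight with discounted UCB is the sum of three inequalities over the whole horizon. The dependence between queue lengths and estimates is handled by summing the bonuses job by job and by looking back $k$ slots when a confidence interval fails. We have not treated the two further theorems of~\cite{YSY}, on any-time tails and on the undiscounted algorithm.

\appendix

\section{Proof of Theorem~\ref{theo:main}}
\label{app:theorem}

By Section~\ref{sec:roadmap}, it suffices to prove \eqref{equ:drift}, \eqref{equ:arrival} and~\eqref{equ:service}. We first note the sizes of the parameters. The range of $\gamma$ gives $\ell\ge1$ and $\gamma\ge1/2$. Since $\sum_j\alpha_{i,j}(t)\mu_{i,j}(t)\le J$, condition~\eqref{equ:capacity} with $R_i=\lambda_i+\delta$ forces $\delta\le J$. Together with~\eqref{equ:delta}, this gives
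\begin{align}\label{equ:theta}
75\,I\US^2\,\eps^{1/3}\ell\le\theta\le1 .
\end{align}

\subsection{Decomposing the Lyapunov Drift}

Let $L(t)\coloneqq\sum_i\tilde Q_i(t)^2$. We square~\eqref{equ:dynamics} and use $A_i(t)\le\UA$ and $\sum_{i,j}a_{i,j}(t)\le J$ to get
\[
L(t+1)-L(t)\le2\sum_i\tilde Q_i(t)\Bigl(A_i(t)-\sum_ja_{i,j}(t)\Bigr)+I\UA^2+J^2 .
\]
Here $A_i(t)$ is independent of $\tilde Q_i(t)$, and $\tilde Q_i(t)\le Q_i(t)$. The system starts empty, so taking expectations and summing over $t=0,\ldots,T$ gives
\[
0\le E[L(T+1)]\le2\cA-2\cS+(I\UA^2+J^2)(T+1).
\]
Since $T+1\le2T$, this proves~\eqref{equ:drift}.

\subsection{Bounding the Arrival Term}

Let $d_i(t)\coloneqq\lambda_i(t)+\delta-\sum_j\alpha_{i,j}(t)\mu_{i,j}(t)$, so that $d_i(t)\ge-J$. Given an interval $K$, lay consecutive windows of type $i$ from its first slot until it is covered. The sum of $d_i$ over each window is at most $0$, and the last window extends fewer than $W$ slots beyond $K$. Hence $d_i(K)\le JW$, and~\eqref{equ:little} gives
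\[
\sum_tQ_i(t)d_i(t)\le J\UA WT .
\]
Now sum over $i$, use $\sum_i\alpha_{i,j}(t)\mu_{i,j}(t)Q_i(t)\le v_j(t)$, and take expectations. This proves~\eqref{equ:arrival}.

\subsection{Bounding the Service Term}

Fix a server $j$. Let $D_j(t)$ be the number of slots that it commits in slot $t$. This is $S_{i,j}(t)$ if it starts a type-$i$ job, $1$ if it idles, and $0$ if it is not available.

\subsubsection{Step 1: Assigning Each Slot to a Decision}

Every slot $\tau\in[1,T]$ lies in exactly one of the intervals $[t,t+D_j(t))$ with $0\le t\le T$. For this $t$ we have $\tau-t\le\US$. By~\eqref{equ:basic}, Remark~\ref{remark:one-step} and $1/g(\gamma)\le\eps$,
\[
v_j(\tau)\le\max_iQ_i(t)\mu_{i,j}(\tau)+\US\UA\le v_j(t)+\eps\US|\boldsymbol Q(t)|+\US\UA .
\]
We sum over $\tau$. Each $t$ occurs at most $D_j(t)\le\US$ times, and $\boldsymbol Q(0)=\boldsymbol 0$, so
\begin{align}\label{equ:step1}
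\sum_tE[v_j(t)]\le\sum_tE[v_j(t)D_j(t)]+\eps\US^2X+\US\UA T .
\end{align}

\subsubsection{Step 2: Bounding the Weight of One Decision}

Fix $t\ge1$ and omit it from the notation. We claim that
\begin{align}\label{equ:step2}
E[v_jD_j\mid\cF_t]\le J+\sum_i\Bigl(a_{i,j}\tilde Q_i+\beta_{i,j}Q_i+\US v_j\mathbf 1_{\cB_{i,j}}\Bigr).
\end{align}
This is clear if server $j$ is not available. It is also clear if some $\cB_{i,j}$ occurs, because $D_j\le\US$. In the remaining case, every type $i$, including one with $\hat N_{i,j}=0$, satisfies
\[
1\le\underline m_{i,j}\le m_{i,j}\le\underline m_{i,j}+\min\{2b_{i,j},\US\}.
\]
Let $i$ be the queue that the server picks. The scheduling rule gives $v_j\le\max_{i'}Q_{i'}/\underline m_{i',j}=Q_i/\underline m_{i,j}$. If the server idles, the left side of~\eqref{equ:step2} is $v_j\le Q_i\le J$. If it starts a job, the left side is
\[
v_jm_{i,j}\le Q_i\,\frac{m_{i,j}}{\underline m_{i,j}}\le Q_i(1+\beta_{i,j})\le J+\tilde Q_i+\beta_{i,j}Q_i .
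\]
This proves the claim.

\subsubsection{Step 3: Summing the Learning Errors}

Let $s=\max\{t-k,0\}$ and $u=\min\{t,1/\eps\}$. From $\ell\ge1$ and~\eqref{equ:theta} we get $1/\eps\le k\le1/\eps^2$, and so $t-s\le u^2$. By~\eqref{equ:basic}, $v_j(t)$ is therefore at most $|\boldsymbol Q(s)|+\UA u^2$, which is $\cF_s$-measurable. Also, $n(t)\ge(1-e^{-\eps t})/\eps\ge u/2$. Lemma~\ref{lemma:concentration} now gives
\begin{align}\label{equ:step3}
E\bigl[v_j(t)\mathbf 1_{\cB_{i,j}(t)}\bigr]\le\frac{32}{u^2}\bigl(E|\boldsymbol Q(s)|+\UA u^2\bigr)=32\eps^2E|\boldsymbol Q(s)|+32\UA .
\end{align}
The equality holds because $\boldsymbol Q(s)=\boldsymbol 0$ when $t\le k$, and $u=1/\eps$ when $t>k$. The sum of~\eqref{equ:step3} over $t$ is at most $32\eps^2X+32\UA T$.

We insert~\eqref{equ:step2} into~\eqref{equ:step1}, and then apply this bound and Lemma~\ref{lemma:bonus} for each $i$:
\begin{align*}
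\sum_tE[v_j(t)]-\sum_t\sum_iE[a_{i,j}(t)\tilde Q_i(t)]
&\le(2\theta+\eps\US^2+32I\US\eps^2)X\\
&\quad+(J+\US\UA+I\UA+32I\US\UA)T\\
&\le3\theta X+(J+34I\US\UA)T .
\end{align*}
The last line uses $33I\US^2\eps\le\theta$, which follows from~\eqref{equ:theta}. Since $3J\theta=\delta/2$, summing over $j$ proves~\eqref{equ:service}, and with it Theorem~\ref{theo:main}. \qed

\section{Proofs of Auxiliary Lemmas}
\label{app:lemmas}

In both proofs, $i$ and $j$ are fixed and these subscripts are dropped.

\subsection{Proof of Lemma~\ref{lemma:concentration}}

\begin{proof}
Write $n=n(t)$, $N=\hat N(t)$ and $\Delta=\hat\phi(t)-m(t)N$. We may assume that $n\ge e$, since otherwise $8/n^2>1$. Put
\[
c_\tau\coloneqq\gamma^{t-1-\tau}a(\tau),\qquad Z\coloneqq\sum_{\tau=s}^{t-1}c_\tau\bigl(S(\tau)-m(\tau)\bigr).
\]

We first bound the tails of $Z$. Hoeffding's lemma~\cite{Hoe63} states that $E[e^{y(Y-E[Y])}]\le e^{y^2\US^2/8}$ for every real $y$ and every random variable $Y$ with values in $[0,\US]$. The weight $c_\tau$ is $\cF_\tau$-measurable, while $S(\tau)$ is independent of $\cF_\tau$ and is $\cF_{\tau+1}$-measurable. Conditioning successively on $\cF_{t-1},\ldots,\cF_s$ therefore gives
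\[
E\biggl[\exp\Bigl(yZ-\frac{y^2\US^2}{8}\sum_{\tau=s}^{t-1}c_\tau^2\Bigr)\biggm|\cF_s\biggr]\le1 .
\]
Note that $\sum_{\tau=s}^{t-1} c_\tau^2\le N$. For fixed $z,r>0$, Markov's inequality with $y=\pm4z/(\US^2r)$ yields
\begin{align}\label{equ:hoeffding}
\Pr\bigl(|Z|\ge z,\ N\le r\mid\cF_s\bigr)\le2\exp\Bigl(-\frac{2z^2}{\US^2r}\Bigr).
\end{align}

Next we compare $Z$ with $\Delta$. By Assumption~\ref{assump:mu},
\[
|\Delta-Z|\le\sum_{\tau=s}^{t-1}c_\tau|m(\tau)-m(t)|+\sum_{\tau=0}^{s-1}c_\tau|S(\tau)-m(t)|
\le\frac{k}{g(\gamma)}+\frac{\US\gamma^k}{\eps}\le1 .
\]
The last step uses $k\le g(\gamma)/2$, $\gamma^k\le\gamma^{-1}e^{-2\ell}\le2\eps^2$, and $\US\eps\le1/4$ from~\eqref{equ:theta}.

Suppose now that $\cB(t)$ occurs. Then $\US N\ge|\Delta|>2\US\sqrt{N\log n}$, so $N>4\log n\ge4$. The integer $r=\lceil N\rceil$ thus satisfies $5\le r<n+1$ and $N\ge2r/3$, and
\[
|Z|\ge2\US\sqrt{N\log n}-1\ge\tfrac32\US\sqrt{N\log n}\ge\US\sqrt{\tfrac32\,r\log n}.
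\]
By~\eqref{equ:hoeffding}, each fixed value of $r$ accounts for conditional probability at most $2n^{-3}$. There are at most $n$ such values, so $\Pr(\cB(t)\mid\cF_s)\le2n^{-2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lemma:bonus}}

\begin{proof}
Let $x(t)\coloneqq(\beta(t)-\theta)_+$. Since $\beta(t)\le\theta+x(t)$, it suffices by~\eqref{equ:little} to show that
\begin{align}\label{equ:goal}
\sum_{K\in\cK}x(K)\le\theta\sum_tQ(t)+\UA T .
\end{align}
Put $\kappa\coloneqq64\US^2\ell/\theta$. By~\eqref{equ:theta}, we have $\kappa\ge1$ and
\begin{align}\label{equ:kappa}
\frac{6\eps\kappa^2}{\theta}=\frac{6\cdot64^2\,\US^4\ell^2\eps}{\theta^3}\le\frac{6\cdot64^2}{75^3}<1 .
\end{align}

Consider an interval of at most $\lceil1/(2\eps)\rceil$ slots. Any two of its slots $\tau<t$ satisfy $\gamma^{t-1-\tau}\ge1-\eps(t-1-\tau)\ge1/2$. If $t$ is its $\nu$th slot with $a(t)=1$ and $\nu\ge2$, then $\hat N(t)\ge(\nu-1)/2\ge\nu/4$. Since $\log n(t)\le\ell$, this gives $\beta(t)\le8\US\sqrt{\ell/\nu}$. The same bound holds for $\nu=1$ because $\beta(t)\le\US$. The sum of $x$ over the interval is therefore at most
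\[
\sum_{\nu\ge1}\bigl(8\US\sqrt{\ell/\nu}-\theta\bigr)_+\le\int_0^\infty\bigl(8\US\sqrt{\ell/\nu}-\theta\bigr)_+\,d\nu=\kappa .
\]
Cutting an arbitrary interval $K$ into such pieces, we obtain
\begin{align}\label{equ:interval}
x(K)\le\kappa(1+2\eps|K|).
\end{align}

Call a sojourn $K$ \emph{long} if $|K|\ge2\kappa/\theta$, and \emph{short} otherwise. By~\eqref{equ:kappa}, $2\eps\kappa\le\theta/2$, so~\eqref{equ:interval} gives $x(K)\le\theta|K|$ for every long sojourn. The long sojourns thus contribute at most $\theta\sum_{K\in\cK}|K|=\theta\sum_tQ(t)$ to~\eqref{equ:goal}.

A short sojourn that contains slot $t$ belongs to a job that arrived before slot $t$, but fewer than $2\kappa/\theta$ slots before it. Each slot therefore lies in at most $2\UA\kappa/\theta$ short sojourns. By~\eqref{equ:interval}, $\eps T\ge1$ and~\eqref{equ:kappa}, the short sojourns contribute at most
\[
\frac{2\UA\kappa}{\theta}\,x([1,T])\le\frac{2\UA\kappa}{\theta}\cdot3\kappa\eps T\le\UA T .
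\]
This proves~\eqref{equ:goal}.
\end{proof}

\end{document}
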